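# Popularity without Refusal: A Sharp Cost Threshold for Partner Choice among Long-Lived Agents, and Convergence to Heterogeneous Generosity under Weak Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choosing a partner is worth paying for only if partners differ, and choice tends to remove their differences. We prove that address books can overcome this difficulty without mutation, refusal or reputation. A continuum of agents plays a sequential prisoner's dilemma. First movers always defect and may pay to remember their best partner. Second movers give unconditionally, at levels that can vary continuously. The two traits are transmitted separately. Start from any fixed seed, however small, that contains book keepers and all levels of generosity. If lives are long enough, book keeping takes over whenever its cost is below the largest benefit that choice could possibly bring. At or above that cost it disappears. Once book keeping takes over, and if selection is weak enough, the population and its network converge to an explicit equilibrium with a continuum of coexisting levels. Neither result assumes that the network is stationary.

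## *Introduction*

Chavalarias (2005) proposed that unconditional altruists survive because they are popular. They need not avoid defectors or cluster together. It is enough that other agents remember them and come back. He wanted this mechanism to account for two facts: cooperation appears among defectors, and behavior remains heterogeneous afterwards.

The two facts depend on each other. If everybody behaved alike, remembering a partner would be useless. Any cost of memory would then eliminate partner choice, and generosity would lose its reward. An explanation by popularity must therefore show that the network keeps producing the variation on which it relies.

This paper proves that it does, in a version of the address book model with graded generosity and costly memory. Theorem 1 finds the exact cost up to which address books invade among long-lived agents. Theorem 2 identifies, under weak selection, the limit of every trajectory on which they invade.

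## 1. Partner choice and the variation it needs

### 1.1 Choosiness in biology and in markets

Competition to be chosen can favor generosity (Noë and Hammerstein 1994; Roberts 1998; Geoffroy et al. 2019). When choosiness also evolves, a source of variation is needed. In Foster and Kokko (2006) and McNamara et al. (2008), cooperation depends on variation supplied by processes such as mutation or immigration. Russell et al. (2026) likewise find population variance necessary for the emergence of cooperation among learning agents. Some ecological models of mutualism do generate polymorphism internally or dispense with an outside supply (Ferrière et al. 2002; Uchiumi et al. 2017). Another line of work lets both partners end a repeated interaction (Fujiwara-Greve and Okuno-Fujiwara 2009; Graser et al. 2025), which is a form of refusal.

Economists know the same problem. If all sellers charge the monopoly price, nobody searches (Diamond 1971). Search can also support equilibria with dispersed prices or wages (Burdett and Judd 1983; Burdett and Mortensen 1998), but the dynamic results are mostly negative. Hopkins and Seymour (2002) showed that dispersed prices can be stable when consumer behavior is fixed. Once consumers adapt, only the monopoly outcome is stable in their model. Lahkar (2011) also obtained instability, under perturbed best response dynamics.

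### 1.2 Address books without refusal

Chavalarias (2005) considered altruists, reciprocators and selfish agents, all with free address books. He computed payoffs by treating the population as constant over a lifetime, and located heterogeneous attractors numerically.

We retain his payoffs, overlapping generations and errors in partner selection, and second movers still answer every visitor. We make four changes:

1. Generosity is graded, and first movers always defect.
2. A book holds a single name.
3. Keeping a book is a costly trait that evolves.
4. Each trait is copied according to success in its own role, with an adjustable intensity of selection.

The equilibrium we find has the form of the Burdett–Mortensen distribution, and we claim no novelty for that construction. The new results concern the dynamics. We know of no earlier proof that costly choice, a continuous polymorphism and the network connecting them converge together from a state far from equilibrium.

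## 2. The model: a book with one name

### 2.1 The game and the strategies

In an interaction each player has an endowment $p\in(0,1/2)$. A player who gives up a share $g$ of it delivers $(1-p)g$ to the other. Shares $0$ and $1$ give the prisoner's dilemma with payoffs $1>1-p>p>0$.

There is a unit continuum of agents. In every period each agent makes one visit as first mover, and gives nothing. Each agent also has a *level* $g\in[0,1]$, the share it gives to every visitor. A visit to an agent of level $g$ therefore pays

$$p+(1-p)g\quad\text{to the visitor},\qquad p(1-g)\quad\text{to the host}.$$

An agent can host any number of visits, and payoffs add up.

A *keeper* pays $\kappa\ge0$ per period to remember one agent, its *favorite*. The other agents remember nobody. Fix an error level $e\in(0,1)$ and a survival probability $\theta\in(0,1)$. A period has three steps.

1. **Visits.** A keeper who has a favorite returns to it with probability $1-e$. All other visits go to a uniformly random agent.
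2. **Books.** After a random visit, a keeper records the host if its book was empty or if the host gave strictly more than its favorite.
3. **Replacement.** Each agent dies with probability $1-\theta$ and is erased from all books. It is replaced by a newcomer with no favorite.

A newcomer copies its level from an agent drawn with weight

$$1+\sigma\,(\text{payoff as second mover}-\text{population mean of that payoff}).$$

It copies the decision to keep a book from an independently drawn agent. The weight has the same form, with first-mover payoffs net of cost. The intensity of selection is any $\sigma\in(0,1/(1+\kappa)]$, a range that keeps the weights nonnegative. There is no mutation. We write

$$\varepsilon=(1-\theta)\sigma,\qquad \kappa^*=(1-p)(1-e).$$

### 2.2 The joint dynamics of population and network

At the start of period $t$, let

- $F_t$ be the distribution of levels;
- $y_t$ be the proportion of keepers, and $s_t$ the proportion of keepers who have a favorite;
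- $Q_t$ be the distribution of the favorite's level among those keepers, and $n_t=dQ_t/dF_t$.

Books are initially empty, so $s_0=0$. By convention $Q_0=F_0$ and $n_0=1$. We use the tails

$$z_t(g)=F_t((g,1]),\qquad q_t(g)=Q_t((g,1]),$$

and write $z_t^-(g)$, $q_t^-(g)$ for the masses of $[g,1]$. Put

$$X_t=\int_0^1z_t\,dg,\qquad Y_t=\int_0^1(1-q_t)\,dg,\qquad A_t=(1-e)s_ty_t .$$

The mean level is $X_t$ in the population and $1-Y_t$ at return visits. The proportion of return visits is $A_t$.

The mean second-mover payoff of level $g$ and its population mean are

$$\pi_t(g)=p(1-g)\,[1-A_t+A_tn_t(g)],\qquad M_t=p\,[(1-A_t)(1-X_t)+A_tY_t].\tag{1}$$

Let $G_t=\pi_t-M_t$. The advantage of keepers over other first movers is

$$\Delta_t=\kappa^*s_t(1-X_t-Y_t)-\kappa .\tag{2}$$

Replacement gives the replicator equations and the new proportion of filled books:

$$F_{t+1}=(1+\varepsilon G_t)F_t,\qquad y_{t+1}=y_t[1+\varepsilon(1-y_t)\Delta_t],\qquad s_{t+1}=\theta^2y_t/y_{t+1}.\tag{3}$$

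A favorite of level $g$ is displaced with probability $ez_t(g)$. A host of level $g$ is recorded by visitors whose book is empty or holds a lower level. Deaths do not depend on levels. Hence

$$(1+\varepsilon G_t)\,n_{t+1}=s_t(1-ez_t)\,n_t+(1-s_t)+es_t(1-q_t^-),\tag{4}$$

$$1-q_{t+1}=s_t(1-ez_t)(1-q_t)+(1-s_t)(1-z_t).\tag{5}$$

We use (4) to define $n_t$ at every $g$. Equations (1)–(5) are exact for the continuum population.

For $t\ge1$ we have

$$\theta^3\le s_t\le\theta,\qquad A_t=(1-e)\theta^2y_{t-1},\qquad 0\le n_t\le \frac{2}{1-\theta}.\tag{6}$$

Indeed, $|\Delta_t|\le1+\kappa$ gives $\theta\le y_{t+1}/y_t\le1/\theta$. Also $G_t\ge-1/2$, so (4) gives $\frac{1+\theta}{2}n_{t+1}\le\theta n_t+1$.

For $\rho\in(0,1)$, call the initial state **$\rho$-seeded** if $y_0\ge\rho$ and $F_0$ is at least $\rho$ times Lebesgue measure on $[0,1]$. For example, a proportion $1-\rho$ of the agents may be pure defectors without books.

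## 3. The threshold for the emergence of partner choice

By (2), a book can never bring more than $\kappa^*$. To approach this value, strangers would have to give almost nothing while favorites gave almost everything. Among long-lived agents, selection produces exactly this situation.

**Theorem 1.** *Fix $p$, $e$, $\kappa$ and $\rho$.*

*(a) Suppose $\kappa<\kappa^*$, and let $\xi>0$. There is $\theta_0<1$ with the following property. For every $\theta\in[\theta_0,1)$, every $\sigma\in(0,1/(1+\kappa)]$ and every $\rho$-seeded initial state, $y_t\to1$ geometrically and*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}(X_t+Y_t)\le\xi .$$

*(b) Suppose $\kappa\ge\kappa^*$. For every $\theta$ and $\sigma$, and every $\rho$-seeded initial state with $y_0<1$, we have $y_t\to0$ and $X_t\to0$.*

The proof is in Appendix I. •

The argument rests on the fact that no lineage can outgrow the population. If favorites were often mediocre, very generous agents would collect so many visitors that their lineage would grow without bound. So favorites are generous, and hosts earn little from return visits. If the average agent were also generous, the lineage of defectors would grow without bound on random visits alone. So strangers give little. The resulting gap pays for the book.

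When $\kappa>0$, the required lifetime must depend on the seed. For fixed $\theta$, books and generosity vanish from any seeded state satisfying

$$y_0\le\tfrac12,\qquad X_0+4y_0/\kappa\le\kappa(1-\theta)/4.\tag{7}$$

This is also proved in Appendix I. The counterpart of Diamond's outcome thus still attracts nearby states. But if $\kappa<\kappa^*$, every fixed seed escapes it when lives are long enough.

## 4. The heterogeneous equilibrium

Theorem 1 leaves room for permanent cycles, in which generosity escalates and is then undercut. To exclude them we first study a stationary network, and then return to the exact dynamics.

### 4.1 Payoffs in a stationary network

Suppose everybody keeps a book and the distribution $F$, with tail $z$, is frozen. Put

$$\beta=e\theta^2,\qquad c=1-\theta^2+\beta,\qquad k=\frac{\beta}{1-\theta^2},\qquad P(x)=\frac{(1+k)x}{1+kx}.$$

Then $s=\theta^2$, $A=1-c$, and the fixed point of (5) is $q=P(z)$. An agent of rank $x\in[0,1]$, counted from the most generous, receives on average

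$$\ell(x)=c+(1-c)P'(x)=c+\frac{(1-c)(1+k)}{(1+kx)^2}\tag{8}$$

visits per period. The stationary payoff $\pi(g,F)$ is $p(1-g)$ times the mean of $\ell$ over $[z(g),z^-(g)]$. Away from atoms of $F$, this mean is $\ell(z(g))$.

Let $V(x)=\int_0^x\ell$. The share of visits going to levels above $g$ is $V(z(g))$, so the mean payoff is

$$M(F)=p\int_0^1[1-V(z(g))]\,dg.\tag{9}$$

Define $F^*$ through its tail:

$$(1-g)\,\ell(z^*(g))=\ell(1)\quad\text{for }0\le g\le\bar g:=1-\frac{\ell(1)}{\ell(0)},\qquad z^*(g)=0\quad\text{for }g>\bar g.\tag{10}$$

All levels in $[0,\bar g]$ then earn $M^*=p\,\ell(1)$, and higher levels earn less. Put $a=-\ell'/\ell>0$. Differentiating (10) shows that $F^*$ has the bounded positive density

$$f^*(g)=\frac1{(1-g)\,a(z^*(g))}\qquad\text{on }[0,\bar g].\tag{11}$$

Consider the advantage that a small group distributed as $F^*$ would have in a population $F$:

$$\mathcal D(F)=\int\pi(g,F)\,dF^*(g)-M(F).$$

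We write $\|\cdot\|$ for the norm of $L^2([0,1],dg)$.

**Proposition 1.** *There is $c_0>0$, depending only on $p,e,\theta$, such that every distribution $F$ satisfies*

$$\mathcal D(F)\ge c_0\|z-z^*\|^2 .$$

*In particular, $F^*$ is the only distribution in which no level earns more than the mean.*

**Proof.** By (11), $\int\pi(g,F)\,dF^*=p\int_0^{\bar g}\ell(z)/a(z^*)\,dg$. Use (9), subtract $\mathcal D(F^*)=0$, and substitute $\ell'=-a\ell$. This gives

$$\frac{\mathcal D(F)}p=\int_0^{\bar g}\frac1{a(z^*(g))}\int_{z^*(g)}^{z(g)}\ell(x)\,[a(z^*(g))-a(x)]\,dx\,dg+\int_{\bar g}^1V(z(g))\,dg.\tag{12}$$

With $B=(1-c)(1+k)$, we compute

$$\ell\ell''-\ell'^2=k^2\left[\frac{6cB}{(1+kx)^4}+\frac{2B^2}{(1+kx)^6}\right]>0.$$

So $a'\le-a_0$ on $[0,1]$ for some $a_0>0$. Whatever the sign of $z-z^*$, the inner integral in (12) is at least $\ell(1)a_0(z-z^*)^2/2$. Also $a(z^*)\le a(0)$.

On $(\bar g,1]$, concavity of $V$ and $V(1)=1$ give $V(z)\ge z\ge(z-z^*)^2$. This proves the inequality. If no level earns more than the mean, then $\mathcal D(F)\le0$, so $F=F^*$. •

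The property that matters is the convexity of $\log\ell$. Proposition 1 can be read as a global counterpart, for address books, of the stability results of Hopkins and Seymour (2002) with fixed consumers.

### 4.2 Convergence of the exact dynamics

Actual books record past populations, and a growing type has many young members whom nobody knows yet. Payoffs therefore lag behind their stationary values. When selection is weak, these lags do not prevent exact convergence.

**Theorem 2.** *For all $p,e,\theta,\kappa$ there is $\sigma_0>0$ such that the following holds for $0<\sigma\le\sigma_0$. Suppose the initial state is $\rho$-seeded for some $\rho>0$, and $\sum_t(1-y_t)<\infty$. Then*

$$z_t\to z^*\qquad\text{and}\qquad q_t\to P(z^*)\qquad\text{uniformly on }[0,1].$$

The proof is in Appendix II. •

The bound $\sigma_0$ does not depend on the initial state. If everybody keeps a book from the start, the theorem applies to every lifetime, every error level and every strength $p$ of the dilemma. Since $\theta_0$ in Theorem 1 does not depend on $\sigma$, the two theorems can also be combined.

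**Corollary.** *Let $\kappa<\kappa^*$ and $\rho\in(0,1)$. For all $\theta$ close enough to $1$ and all $\sigma\le\sigma_0(p,e,\theta,\kappa)$, every $\rho$-seeded population converges to the state in which everybody keeps a book and levels are distributed as $F^*$.*

### 4.3 The structure of the limit

Let $X^*$ and $Y^*$ be the values of $X$ and $Y$ in the stationary population $F^*$.

**Proposition 2.** *In this population, the most generous fraction $1/(k+2)$ of the agents receives half of the return visits. The mean share given, over all visits, is $(1-c)k/(1+k)$. As $\theta\to1$ with $e$ fixed, this mean tends to $1-e$, while $X^*$ and $Y^*$ are both of exact order $\sqrt{1-\theta}$.*

**Proof.** The first claim is $P(1/(k+2))=1/2$. The mean share given is $1-M^*/p=1-\ell(1)$. As $\theta\to1$, we have $c\to e$ and $k\sim e/(2(1-\theta))$. By (10),

$$Y^*=\ell(1)\int_0^1\frac{P'}{\ell}\,dx=\ell(1)\,\frac{1+k}{k}\int_1^{1+k}\frac{du}{cu^2+(1-c)(1+k)} .$$

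Rescaling $u$ by $\sqrt{1+k}$ shows that this has exact order $k^{-1/2}$. Finally, $\ell(1)=c(1-X^*)+(1-c)Y^*$ gives $cX^*=(1-c)\big(Y^*-\frac1{1+k}\big)$. •

For $e=0.3$ and $\theta=0.99$, values used by Chavalarias, levels fill the interval from $0$ to about $0.97$. Their mean is about $0.33$ in the population and $0.78$ at return visits. Six percent of the agents receive half of the return visits.

One may ask whether a host could do better by attracting visitors and then cheating them. Suppose that a keeper ranks its favorite by the first reply received, and erases it after any smaller reply. This changes nothing among unconditional agents.

**Proposition 3.** *Under this rule, consider a single deviant in the stationary population $F^*$. No second-mover strategy based on its own history gives it a higher expected lifetime payoff as second mover than the residents obtain.*

The proof is in Appendix III. •

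## 5. Conclusions

### 5.1 A network that maintains its own variation

The reward for generosity in this model depends on rank. An agent gains visitors by giving slightly more than others, while random visits guarantee an income to those who give nothing. Under the conditions of the Corollary, these two forces maintain a whole interval of behaviors without mutation, and the differences between them pay for partner choice.

### 5.2 Much generosity from few altruists

In the stationary population, an agent's visits are independent of its own level, so generous agents do not meet each other preferentially. Popularity alone supports them. With long lives, almost every chosen interaction is answered with almost full generosity, although almost every agent is nearly selfish. Counting altruists and counting altruistic acts would give opposite pictures of this society.

### 5.3 Limits and perspectives

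As in the original model, hosting a visit never gives a negative payoff, and hosts have no capacity limit. Our proofs use both features. We have not treated finite populations, errors in actions, or keepers who deliberately search instead of returning. We also do not know whether Theorem 2 holds throughout the range of $\sigma$ covered by Theorem 1.

# Mathematical Appendix

## I. Proof of Theorem 1

### Part (a)

**Constants.** Write $\operatorname{logit}y=\log\frac y{1-y}$. Set

$$\alpha=\frac{\kappa^*-\kappa}4,\qquad\delta=\frac{e\min(\alpha,\xi)}{12},\qquad\Gamma=\log\frac1{\rho\delta},\qquad\Lambda=\frac{1+\Gamma}\delta ,$$

and define $y_*$ by

$$\operatorname{logit}y_*=\operatorname{logit}\rho-\frac{\Gamma}{pe}-1.$$

Choose $N>1$ with $p\delta(1-e)y_*N/2\ge2\Lambda+1$, and let $J=\lceil4N/(e\delta)\rceil$.

Next choose $\zeta_*>0$ so small that, for all $\theta$ near $1$, the number $\omega=\theta^3(1-\zeta_*)$ satisfies

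$$\omega^J\ge\frac12,\qquad \frac{\omega x+e\delta/2}{1+(1-\theta)(1+x)}\ge\min(x,N)+\frac{e\delta}4\quad\text{for all }x\ge0.\tag{13}$$

This is possible because, as $\zeta_*\to0$ and $\theta\to1$, the fraction is increasing in $x$ and tends to $x+e\delta/2$ uniformly on $[0,N]$.

Below, "$\theta$ near $1$" refers only to these constants. Since $\varepsilon\le1-\theta$, it also makes $\varepsilon$ small, uniformly in $\sigma$.

Fix $T\ge1$, put $\tau=\varepsilon T$, and suppose that $y_t\ge y_*$ for all $t<T$. We will show that $y_T\ge y_*$.

Every interval of length $\delta$ in $[0,1]$ contains a level $g$ with

$$\sum_{t<T}\log(1+\varepsilon G_t(g))\le\Gamma.\tag{14}$$

Otherwise that interval, whose initial mass is at least $\rho\delta$, would have mass greater than $1$ at time $T$.

**Step 1: favorites are generous.** Take $g\in(1-2\delta,1-\delta]$ satisfying (14). Let $S$ be the number of periods $t<T$ with $n_t(g)\ge N$.

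Such a period has $t\ge1$. By (1), (6) and the choice of $N$, it has $G_t(g)\ge2\Lambda$, and hence $\log(1+\varepsilon G_t(g))\ge\varepsilon\Lambda$, for $\theta$ near $1$. In every period this logarithm is at least $-\varepsilon$. So (14) gives

$$\varepsilon S\le\frac{\Gamma+\tau}{\Lambda}\le\delta(1+\tau).\tag{15}$$

Put $U_t=1-q_t(1-2\delta)$ and $\zeta_t=z_t(1-2\delta)$. Equation (5) gives

$$es_t\zeta_tU_t\le U_t-U_{t+1}+1-s_t .$$

Call a period $1\le t<T$ *crowded* if $\zeta_t>\zeta_*$ and $U_t\ge\delta/2$, and let $S'$ count these periods. Sum the last inequality over $1\le t<T$, using $s_t\ge1/2$ and $1-s_t\le3(1-\theta)$. We obtain

$$\varepsilon S'\le\frac{4\varepsilon\,[1+3(1-\theta)T]}{e\delta\zeta_*}\le\frac{12(1-\theta)}{e\delta\zeta_*}(1+\tau).\tag{16}$$

Now suppose $t\ge1$, $\zeta_t\le\zeta_*$ and $U_t\ge\delta/2$. Then (5) gives $U_{t+1}\ge\omega U_t$. Moreover,

$$z_t(g)\le\zeta_t,\qquad 1-q_t^-(g)\ge U_t,\qquad G_t(g)\le1+n_t(g).$$

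So (4) and (13) give

$$n_{t+1}(g)\ge\min(n_t(g),N)+e\delta/4 .$$

Consider $1\le t<T-J$ with $U_t\ge\delta$, and suppose none of $t,\dots,t+J-1$ is crowded. By induction and $\omega^J\ge1/2$, all these periods have $U\ge\delta/2$ and $\zeta\le\zeta_*$. It follows that $n_{t+J}(g)\ge N$. Therefore

$$\#\{t<T:U_t\ge\delta\}\le S+JS'+J+1 .$$

By (15) and (16), $\varepsilon$ times this number is at most $2\delta(1+\tau)$ for $\theta$ near $1$. Since $Y_t\le U_t+2\delta$,

$$\varepsilon\sum_{t<T}Y_t\le5\delta(1+\tau).\tag{17}$$

**Step 2: strangers give little.** Take instead $g\in[0,\delta]$ satisfying (14). From (1) and $1-A_t\ge e$,

$$G_t(g)\ge p\,[(1-A_t)(X_t-g)-A_tY_t]\ge p\,(eX_t-\delta-Y_t).\tag{18}$$

The last expression has absolute value at most $1$. Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and take $\theta$ near enough to $1$ that $\varepsilon\le p\delta$. Then (14) and (17) give

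$$e\,\varepsilon\sum_{t<T}X_t\le\Gamma/p+7\delta(1+\tau).$$

Together with (17), this yields

$$\varepsilon\sum_{t<T}(X_t+Y_t)\le\frac\Gamma{pe}+\min(\alpha,\xi)(1+\tau).\tag{19}$$

**Step 3: books pay.** If $y_0=1$, then $y_t=1$ for all $t$ and (19) finishes the proof. Otherwise take $\theta^3\ge1-\alpha$. By (2),

$$\Delta_t\ge3\alpha-X_t-Y_t\qquad(t\ge1).$$

The same bound, reduced by $1$, holds at $t=0$. Since $|\Delta_t|\le2$, for $4\varepsilon\le\alpha$ we have

$$\operatorname{logit}y_{t+1}-\operatorname{logit}y_t=\log\frac{1+\varepsilon(1-y_t)\Delta_t}{1-\varepsilon y_t\Delta_t}\ge\varepsilon\Delta_t-4\varepsilon^2\ge\varepsilon(\Delta_t-\alpha).$$

Summing and using (19),

$$\operatorname{logit}y_T\ge\operatorname{logit}\rho+\alpha\tau-\frac\Gamma{pe}-\alpha-\varepsilon\ge\operatorname{logit}y_*+\alpha\varepsilon T .$$

This closes the induction on $T$ and shows that $1-y_T$ decreases to $0$ at least geometrically. Inequality (19) now holds for all $T$. Dividing it by $\tau$ proves the remaining claim.

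### Part (b) and condition (7)

From (1) and (3),

$$X_{t+1}-X_t=-\varepsilon p(1-A_t)\operatorname{Var}_{F_t}(g)+\varepsilon pA_t\int(g-X_t)(1-g)\,dQ_t\le\varepsilon y_t.\tag{20}$$

Suppose $\sum y_t<\infty$. Then $X_t$ converges by (20), and $A_t\to0$. If the limit $X_\infty$ were positive, the first inequality in (18), which holds for every $g$, would eventually give $G_t\ge pX_\infty/4$ on $[0,X_\infty/2]$. This interval has positive mass, which would grow without bound. Hence $X_t\to0$.

If $\kappa\ge\kappa^*$, then (2) and (6) give $\Delta_t\le-(1-\theta)\kappa^*$. For $y_0<1$, the sequence $y_t$ therefore decreases geometrically. This proves (b).

Finally assume (7). By (6),

$$\Delta_t\le\int g\,dQ_t-\kappa\le\frac{2X_t}{1-\theta}-\kappa .$$

As long as $X_t\le\kappa(1-\theta)/4$, it follows that $y_{t+1}\le(1-\varepsilon\kappa/4)y_t$. Then (20) keeps $X_{t+1}\le X_0+4y_0/\kappa\le\kappa(1-\theta)/4$. By induction this continues forever, so $\sum y_t<\infty$. •

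## II. Proof of Theorem 2

Relative entropy is the standard Lyapunov function for replicator equations (see Bomze 1991). We reweight it and add a bounded function of the network, so that the first-order effects of the lags cancel.

Constants $C$, and those implied by $O(\cdot)$, depend only on $p,e,\theta$. By (6), $n_t$ and $G_t$ are bounded by such a constant. Put

$$r_t=|s_t-\theta^2|+|A_t-(1-c)|.$$

By (3) and (6), $r_t\le2(1-y_{t-1})$ for $t\ge1$. Thus $\mathcal R=\sum_tr_t$ is finite.

**Step 1: the lags.** Define

$$\hat n_t=\frac{1+k}{(1+kz_t)(1+kz_t^-)},\qquad\varphi_t=z_t-z^*,\qquad\eta_t=q_t-P(z_t),\qquad\nu_t=n_t-\hat n_t .$$

The function $\hat n_t$ is the mean of $P'$ over $[z_t,z_t^-]$. Also let $\eta_t^-=q_t^--P(z_t^-)$, so that $|\eta_t^-|\le\|\eta_t\|_\infty$, where $\|\cdot\|_\infty$ is the supremum norm.

Let $\hat G_t=\pi(\cdot,F_t)-M(F_t)$ and $m(g)=p(1-g)$. From (1) and (9),

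$$G_t=\hat G_t+(1-c)\Big[m\nu_t+p\int_0^1\eta_t\,dg\Big]+O(r_t).\tag{21}$$

Put $b_t=1-\theta^2+\beta z_t$. Then $b_tP(z_t)=cz_t$ and $b_t\hat n_t=c-\beta P(z_t^-)$. Equations (5) and (4) become

$$q_{t+1}-q_t=-b_t\eta_t+O(r_t),\tag{22}$$

$$n_{t+1}-n_t+\varepsilon G_tn_{t+1}=-b_t\nu_t-\beta\eta_t^-+O(r_t).\tag{23}$$

**Step 2: selection is slow near $F^*$.** We claim that

$$\|\hat G_t\|_{L^1(F_t)}+\|\hat G_t\|_{L^2(F^*)}\le C\|\varphi_t\|.\tag{24}$$

Let $\gamma_t(x)$ and $\gamma^*(x)$ be the levels at rank $x$ in $F_t$ and $F^*$. By (10), $m(\gamma^*(x))\ell(x)=M^*$. Applying Jensen's inequality on the atoms of $F_t$,

$$\int|\pi(g,F_t)-M^*|\,dF_t\le p\int_0^1|\gamma_t-\gamma^*|\,\ell\,dx\le p\,\ell(0)\int_0^1|\varphi_t|\,dg .$$

The last step uses that $\int|\gamma_t-\gamma^*|\,dx$ and $\int|\varphi_t|\,dg$ measure the same area. This bound also controls $|M(F_t)-M^*|$.

For $g\le\bar g$ outside the atoms of $F_t$, we have $|\pi(g,F_t)-M^*|\le C|\varphi_t(g)|$. Since $f^*$ is bounded, (24) follows.

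**Step 3: the lags are small.** Let $K=2/(\theta-\theta^2)$ and

$$\lambda_t=K\|\eta_t\|_\infty+\|\nu_t\|_{L^1(F_t)}+\|\nu_t\|_{L^2(F^*)},\qquad E_t=\|\varphi_t\|+\lambda_t+r_t .$$

By (21) and (24),

$$\|G_t\|_{L^1(F_t)}+\|G_t\|_{L^2(F^*)}\le CE_t.\tag{25}$$

By (3), both $z_t$ and $z_t^-$ therefore change by at most $C\varepsilon E_t$ in one period, uniformly in $g$. The same holds for $P(z_t)$ and $\hat n_t$. Since $0\le1-b_t\le\theta^2$, equations (22) and (23) give

$$\|\eta_{t+1}\|_\infty\le\theta^2\|\eta_t\|_\infty+C\varepsilon E_t+Cr_t,$$

$$|\nu_{t+1}|\le\theta^2|\nu_t|+\|\eta_t\|_\infty+C\varepsilon|G_t|+C\varepsilon E_t+Cr_t .$$

Take norms, using (25), $F_{t+1}\le(1+C\varepsilon)F_t$ and $K\theta^2+2=K\theta$. We obtain

$$\lambda_{t+1}\le(\theta+C\varepsilon)\lambda_t+C\varepsilon\|\varphi_t\|+Cr_t.\tag{26}$$

For small $\varepsilon$, the first coefficient is at most $(1+\theta)/2$. Iterating (26) and applying Young's convolution inequality,

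$$\sum_{t<T}\lambda_t^2\le C(1+\mathcal R)+C\varepsilon^2\sum_{t<T}\|\varphi_t\|^2.\tag{27}$$

**Step 4: cancelling the first-order terms.** Put $b=1-\theta^2+\beta z^*$ and $n^*=P'(z^*)$. Thus $b_t=b+\beta\varphi_t$, and $b\ge1-\theta^2$. From

$$n_{t+1}-n^*=\nu_{t+1}+(\hat n_{t+1}-\hat n_t)+(\hat n_t-n^*)$$

and Step 3, we get $\|n_{t+1}-n^*\|_{L^2(F^*)}\le CE_t$.

Outside a countable set of levels, $\eta_t^-=\eta_t$. There (22) and (23) read

$$b\eta_t=-(q_{t+1}-q_t)-\beta\varphi_t\eta_t+O(r_t),\tag{28}$$

$$b\nu_t=-(n_{t+1}-n_t)-\varepsilon n^*G_t-\beta\eta_t-\beta\varphi_t\nu_t-\varepsilon G_t(n_{t+1}-n^*)+O(r_t).\tag{29}$$

Extend $f^*$ by $0$ above $\bar g$, and define

$$w=(1-c)\frac{mn^*}b,\qquad h=(1-c)\Big(p-\frac{\beta mf^*}b\Big),$$

$$B_t=(1-c)\int\frac mb\,n_t\,dF^*+\int_0^1\frac hb\,q_t\,dg .$$

We have $0\le w\le C$, $|h|\le C$ and $|B_t|\le C$.

Integrate (21) against $F^*$ and substitute (29) for $\nu_t$. The terms linear in $\eta_t$ add up to $\int h\eta_t\,dg$. Substitute (28) into this integral, and bound the remaining products by the Cauchy–Schwarz inequality. The result is

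$$\int(1+\varepsilon w)G_t\,dF^*+B_{t+1}-B_t=\mathcal D(F_t)+O\big(\|\varphi_t\|\lambda_t+\varepsilon E_t^2+r_t\big).\tag{30}$$

**Step 5: summation.** Let $R_t=\prod_{j<t}(1+\varepsilon G_j)=dF_t/dF_0$, and

$$H_t=\frac1\varepsilon\int(1+\varepsilon w)\log R_t\,dF^*+B_t .$$

The seeding assumption gives $F^*\le(C/\rho)F_0$. Since $\log R_t\le R_t$ and $\int R_t\,dF_0=1$,

$$H_t-H_0\le\frac{C}{\rho\varepsilon}.$$

On the other hand, use $\log(1+x)\ge x-x^2$, then (25), (30) and Proposition 1. With $\|\varphi_t\|\lambda_t\le\varepsilon\|\varphi_t\|^2+\lambda_t^2/\varepsilon$, this gives

$$H_{t+1}-H_t\ge(c_0-C\varepsilon)\|\varphi_t\|^2-\frac{C\lambda_t^2}\varepsilon-Cr_t .$$

Sum over $t<T$ and apply (27). With a larger $C$,

$$(c_0-C\varepsilon)\sum_{t<T}\|\varphi_t\|^2\le\frac C\varepsilon\Big(\frac1\rho+\mathcal R\Big).$$

Choose $\sigma_0\le1/(1+\kappa)$ so small that Step 3 applies and $C\varepsilon\le c_0/2$. Then $\sum\|\varphi_t\|^2<\infty$, and (27) gives $\sum\lambda_t^2<\infty$.

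The functions $z_t$ are monotone with values in $[0,1]$. Their $L^2$ limit $z^*$ is continuous, with $z^*(0)=1$ and $z^*(1)=0$. The convergence is therefore uniform. Finally, $q_t=P(z_t)+\eta_t$ and $\|\eta_t\|_\infty\to0$. •

## III. Proof of Proposition 3

Every agent receives on average $c$ random visits per period, whatever its strategy. Each opens a new relation, and replies in one relation do not affect any other. For a resident, a relation is worth $M^*/c$ in expectation. We show that no strategy obtains more.

Let the first reply be $g\le\bar g$, and put $z=z^*(g)$ and $m=p(1-g)$. Among the mass $c$ of random visitors, a mass $\beta P(z)$ already has a better favorite. The host is therefore recorded with probability

$$u=1-\frac{\beta P(z)}c=\frac1{1+kz}.$$

If the host never gives less than $g$, the expected number of later visits from this keeper is

$$d=\sum_{j\ge1}\theta^{2j}(1-ez)^{j-1}(1-e)=\frac{(1-c)(1+k)}{c\,(1+kz)} .$$

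The same number applies after every return visit. Comparing with (8), $\ell(z)=c(1+ud)$.

At a return visit, giving more than $g$ is useless. Giving less ends the relation and pays at most $p$. The optimal value $W$ at such a visit is thus the unique solution of

$$W=\max\Big\{p,\ m+\frac d{1+d}\,W\Big\}.$$

By (10), $\ell(1)\ge c$ and $u\le1$,

$$m(1+d)=\frac{p\,\ell(1)(1+d)}{c(1+ud)}\ge p .$$

Hence $W=m(1+d)$, and it is optimal to keep giving $g$. The relation is then worth

$$m(1+ud)=m\,\ell(z)/c=M^*/c .$$

A first reply above $\bar g$ has the same $u$ and $d$ as $\bar g$, with a smaller margin, so it cannot do better. •
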